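# Convex Aggregative Optimization with Polylogarithmic Communication and a Dimension-Free Cost of Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed aggregative optimization, agents with high-dimensional decisions are coupled through a low-dimensional aggregate. When only the total cost is convex, known communication bounds are polynomial in either the inverse accuracy or the decision dimension, and the existing locally differentially private algorithm transmits every decision variable. We show that none of these costs is necessary. Our main theorem states that a smooth convex function of variables held by $m$ agents can be minimized to accuracy $\alpha$ with a number of bits polynomial in $m$, $\log(1/\alpha)$, and the number of bits needed to *evaluate* it at a point. The dimension plays no role. For an aggregate in $\mathbb R^r$ this gives $\mathrm{poly}(m,r,\log(1/\alpha))$ bits, even with a nonlinear aggregate and nonconvex local costs. We deduce an $\epsilon$-locally differentially private algorithm whose empirical error with $T$ records per agent is $\mathrm{poly}(m,r,\log T)/(\epsilon T)$. For fixed $m$ and $r$, this is optimal up to logarithms. If all sampled problems are convex, the population error has the optimal nonprivate order $T^{-1/2}$, uniformly in the decision dimension and with a finite privacy budget over an infinite horizon. The results are information-theoretic: local computation is unrestricted.

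## I. Introduction

Distributed aggregative optimization [2] models $m\ge2$ agents whose costs are coupled through an average:

$$
\min_{x\in\Omega}\ F(x)=\frac1m\sum_{i=1}^m f_i(x_i,g(x)),\qquad g(x)=\frac1m\sum_{i=1}^m g_i(x_i). \tag{1}
$$

Here $\Omega=\Omega_1\times\cdots\times\Omega_m$, and agent $i$ chooses $x_i\in\Omega_i\subset\mathbb R^{n_i}$ and has access only to $f_i$ and $g_i$. The aggregate lies in $\mathbb R^r$, where $r$ can be far smaller than $n=\max_i n_i$. In the personalized learning application of Chen and Wang [1], $x_i$ is a neural network and $g$ is the average loss, so $r=1$.

Most algorithms for (1) track the aggregate and take first-order steps [2]–[5]. One step needs only $O(r)$ numbers per agent. However, the number of steps guaranteed to reach accuracy $\alpha$ is polynomial in $1/\alpha$ for convex $F$, and polynomial in the condition number for strongly convex $F$. Cutting-plane protocols depend polylogarithmically on $1/\alpha$, but polynomially on the number of variables [6]–[8].

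Privacy adds a further cost. Chen and Wang [1] proposed an algorithm for the stochastic version of (1) with a finite local differential privacy (LDP) budget $\epsilon$ over an infinite horizon. For convex $F$ and $T$ records per agent, they report an error $O(T^{-c}/\epsilon^2)$ for any $c<1/2$, with constants that grow with $n$. To control sensitivity, their agents exchange noisy copies of all decision variables, and they view this overhead as necessary. This raises the question of whether the decision dimension must affect either the communication or the cost of privacy.

If the $g_i$ are affine, partial minimization leaves a convex problem in $mr$ variables. But [1] assumes only that the sum $F$ is convex, and then this reduction fails. For example, take scalar decisions, $g_i(x_i)=(x_i,x_i^2)$, and $f_i(x_i,y)=y_2-y_1^2$. Then $F$ is the variance of the decisions, which is convex. Yet each $f_i$ is concave in $y$, and the optimal aggregates form an arc of a parabola. In general, convexity is available only in the high-dimensional space, while short messages describe only the low-dimensional one.

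We overcome this obstacle. The main contributions are as follows:

- We prove that minimizing a smooth convex function takes only polynomially more communication than evaluating it, in any dimension (Theorem 1). This theorem needs no aggregative structure and tolerates small departures from convexity.
- We solve (1) for convex $F$ with $\mathrm{poly}(m,r,\log(1/\alpha))$ bits (Corollary 1). To our knowledge, this is the first bound for this class that is both independent of $n$ and polylogarithmic in $1/\alpha$.
- We give an $\epsilon$-LDP algorithm whose communication and privacy error are independent of $n$ (Theorem 2). For fixed $m$, $r$, and $\epsilon$, the privacy error is of lower order than the sampling error. The guarantee extends to unending data streams (Corollary 2).
- We show that the empirical rate $1/(\epsilon T)$ cannot be improved, and that a factor $n$ becomes unavoidable if decisions are published (Theorem 3).

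The proof of Theorem 1 adapts Clarkson's iterative reweighting [9]. Reweighting is used in distributed optimization and learning in [10], [11], with costs governed by an ambient or combinatorial dimension. Our new step replaces that dimension by the length of one transcript, by combining all tangent planes consistent with the transcript. The conclusion is in the spirit of the relation between certificates and protocols in [12], which concerns total functions and does not apply under a convexity promise.

Our privacy mechanism adapts the protocol transformation of McGregor et al. [13], which is based on the exponential mechanism [14]. The benefit of leaving local decisions unpublished is known from jointly private optimization and personalization [15], [16]. For a shared model and approximate privacy, optimal rates without a trusted server are given in [17]; they depend on the model dimension.

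Sec. II formulates the problem and Sec. III presents the algorithms. Sec. IV treats accuracy and communication, Sec. V treats privacy, and Sec. VI concludes.

*Notations:* $|\cdot|$ is the Euclidean norm, or the operator norm for matrices. For vectors with one block per agent, $\langle x,x'\rangle=\frac1m\sum_i x_i^\top x_i'$ and $\|x\|^2=\langle x,x\rangle$. The gradient $\nabla F=(\nabla_iF)_i$ is taken with respect to this inner product. The letter $C$ denotes varying constants that depend only on the bound $L$ below, and at most polynomially.

## II. Preliminaries and Problem Formulation

### A. Distributed stochastic aggregative optimization

Agent $i$ has records $\omega$ in a set $\mathcal Z_i$. To avoid measurability questions we take $\mathcal Z_i$ countable; no bound depends on its size. A tuple of distributions $P=(P_1,\dots,P_m)$ defines

$$
f_i(x_i,y)=\mathbb E_{\omega\sim P_i}h_i(x_i,y;\omega),\qquad g_i(x_i)=\mathbb E_{\omega\sim P_i}l_i(x_i;\omega),
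$$

and we write $F_P$ for the resulting objective (1). Agent $i$ knows $\Omega_i$, $h_i$, $l_i$ and a dataset $D_i\in\mathcal Z_i^T$. Replacing each $P_i$ by the empirical distribution of $D_i$ gives $F_D$. We write $D\sim P^T$ when all records are independent and those of agent $i$ have law $P_i$.

**Assumption 1.** Each $\Omega_i$ is nonempty, compact, and convex, with diameter at most one. Let $L\ge1$ and $\mathbb B=\{y\in\mathbb R^r:|y|\le L\}$. For every record, $l_i$ is differentiable on $\Omega_i$ and $h_i$ is differentiable on $\Omega_i\times\mathbb B$. These functions and their derivatives have norm at most $L$, and the derivatives are $L$-Lipschitz.

Up to normalization, these are the regularity conditions used in the privacy analysis of [1]. With $y_P(x)=g(x)$ and $z_P(x)=\frac1m\sum_j\nabla_yf_j(x_j,y_P(x))$, both in $\mathbb B$, the chain rule gives

$$
\nabla_iF_P(x)=\nabla_xf_i(x_i,y_P(x))+\nabla g_i(x_i)\,z_P(x). \tag{2}
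$$

Hence $y_P$, $z_P$, and $\nabla F_P$ are bounded by $C$ and $C$-Lipschitz.

Convexity of $F_P$ does not imply convexity of $F_D$. We therefore define the *convexity defect* $\gamma(F)$ as the least $\gamma\ge0$ such that

$$
F(x')\ge F(x)+\langle\nabla F(x),x'-x\rangle-\gamma\|x'-x\|\quad\text{for all }x,x'\in\Omega. \tag{3}
$$

The communication graph is undirected and connected. Messages are broadcast along a spanning tree, and we count the bits that each agent originates. It is convenient to speak of a coordinator. It has no data and follows a public rule, so every agent can simulate it.

### B. Local differential privacy

**Definition 1.** An algorithm is $\epsilon$-LDP if, for every agent $i$ and every strategy of the other agents, replacing one record of $D_i$ changes the probability of any set of transcripts by a factor of at most $e^\epsilon$.

As in [1], all channels are observable and no other agent is trusted. The guarantee concerns messages. The final decision $x_i$ stays with its owner.

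## III. Locally Differentially Private Distributed Aggregative Optimization Algorithm

We first design a deterministic algorithm for a general objective $F$, and then make it private.

**Definition 2.** An *exchange with $b$ bits* is a deterministic protocol with a fixed schedule in which each agent talks only to the coordinator. The bits sent and received by agent $i$ form its *view* $\sigma_i\in\{0,1\}^b$.

(i) In a *value exchange* of accuracy $\beta$, the input of agent $i$ is any $x_i\in\Omega_i$. All agents read from their views a common number $v$ with $|v-F(x)|\le\beta$.

(ii) In a *slope exchange* of accuracy $\beta$, the input also includes any list $A_i=(a_{i1},\dots,a_{iM})\in\Omega_i^M$, where $M=2mb$. Besides $v$, agent $i$ computes from its input and view numbers $\theta_{i1},\dots,\theta_{iM}$ with

$$
|\theta_{ij}-\nabla_iF(x)^\top(a_{ij}-x_i)|\le\beta .
$$

The agents' rules may depend on their local data. The slopes $\theta_{ij}$ are computed locally and are not part of the view.

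For a string $\sigma$, let $Q_i(\sigma)$ be the set of inputs on which agent $i$, given the incoming bits of $\sigma$, sends the outgoing bits of $\sigma$. Agent $i$ can determine this set alone. Induction on the messages gives the usual *rectangle property* [18]: if some inputs produce the views $\sigma_1,\dots,\sigma_m$, then every tuple in $\prod_iQ_i(\sigma_i)$ produces these views, and hence the same $v$.

Given a slope exchange, define the *score* of a point $c\in\Omega_i$ by

$$
\phi_i(c;\sigma)=\sup\{\theta_{ij}(q,A,\sigma):\ (q,A)\in Q_i(\sigma),\ \text{the $j$th entry of $A$ is } c\}, \tag{4}
$$

with $\sup\emptyset=-\infty$. This is the largest slope toward $c$ from any point consistent with the view $\sigma$.

The algorithm repeatedly solves the problem restricted to the convex hulls of the agents' lists. Let $W$ be the product of $m$ probability simplices in $\mathbb R^M$, of dimension $d=m(M-1)$, and put $x_i(w)=\sum_jw_{ij}a_{ij}$. The coefficients $w\in W$ are public, while the lists are not. To *query* $w$, the agents run the slope exchange at $x(w)$ and broadcast their slopes, rounded to within $\beta$. The rounded slopes $\tilde\theta_{ij}$ define a public linear function $\Theta_w(w')=\frac1m\sum_{i,j}\tilde\theta_{ij}w'_{ij}$.

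Fix an integer $J\ge1$. For $u\in W$ and $\rho\in(0,1]$, the procedure $\mathrm{Min}(u,\rho)$ is the center-of-gravity method started from

$$
H_\rho(u)=u+\rho(W-u).
$$

In each of $2dJ$ steps, it queries the centroid $w$ of the current set and keeps the part where $\Theta_w\le\Theta_w(w)$. If $\Theta_w$ is constant on $W$, it makes an arbitrary cut through $w$ instead. It returns the queried point with the smallest $v$.

The *restricted solver* sets $w^0=\mathrm{Min}(u,1)$ for any $u$, computes $w^j=\mathrm{Min}(w^{j-1},2^{-j})$ for $j=1,\dots,J$, and returns $w^J$.

**Algorithm 1** (deterministic minimization, for agent $i$).

1. For each $\sigma$ with $Q_i(\sigma)\ne\emptyset$, pick one $(q,A)\in Q_i(\sigma)$ and put $q$ in a candidate set $\mathcal C_i$. Give each candidate the weight $\pi_i(c)=1$.
2. Repeat $4mb$ times:
   - (a) Choose $A_i\in\mathcal C_i^M$ such that, for every $\sigma\in\{0,1\}^b$, the set
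   $$V_i(\sigma)=\{c\in\mathcal C_i:\ \phi_i(c;\sigma)<\min_j\phi_i(a_{ij};\sigma)\}$$
   carries at most a fraction $1/(2m)$ of the total weight. Lemma 2 shows that such a list exists.
   - (b) Run the restricted solver with the other agents. Record $\hat x_i=x_i(w^J)$, together with the view $\sigma_i$ and the value $v$ from the query at $w^J$.
   - (c) Double $\pi_i(c)$ for every $c\in V_i(\sigma_i)$.
3. Output the $\hat x_i$ of the first iteration with the smallest $v$.

All arbitrary choices follow fixed rules. Transmitted numbers are clipped to their a priori ranges, so the rules are defined for any incoming bits.

Step 2(a) is the reason the dimension disappears. The tangent plane at $\hat x$ depends on all $M$ list entries and may say nothing useful about other candidates. The score depends on the lists only through a view of $b$ bits. Since $M=2mb$, one list can be representative for all views at once.

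We now add privacy. Fix data-independent points $x_i^0\in\Omega_i$ and $\lambda\in[0,1]$, and let $F_D^\lambda=F_D+\frac\lambda2\|\cdot-x^0\|^2$. Let $\Pi$ denote Algorithm 1 applied to $F_D^\lambda$ as in Corollary 1 below, with $\alpha=T^{-2}$. Its schedule is independent of the data. Let $R$ bound the number of messages per agent and $B$ their length in bits. We write $\mathrm{dist}$ for Hamming distance, with distance $\infty$ to the empty set.

**Algorithm 2** (private minimization, for agent $i$).

1. Set $\mathcal S=\mathcal Z_i^T$.
2. At each turn to speak in $\Pi$, partition $\mathcal S$ into sets $\mathcal S_u$, where $\mathcal S_u$ contains the datasets on which $\Pi$ would send $u$ after the transcript so far. Send $u$ with probability proportional to
$$\exp\big(-\epsilon\,\mathrm{dist}(D_i,\mathcal S_u)/(2R)\big),$$
and replace $\mathcal S$ by $\mathcal S_u$.
3. Choose $D_i'\in\mathcal S$ nearest to $D_i$. Output the decision of $\Pi$ for $D_i'$ and the realized transcript.

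**Remark 1.** Algorithm 2 sends exactly as many bits as $\Pi$ and needs no sensitivity bound for local states. On the other hand, computing the scores and the distances involves exhaustive local search. We do not claim that either algorithm is computationally efficient.

## IV. Convergence Accuracy and Communication Analysis

**Theorem 1.** Let the sets $\Omega_i$ be as in Assumption 1. Let $F$ be any function on $\Omega$ whose gradient is bounded by $\Lambda\ge1$ and is $\Lambda$-Lipschitz. For $\alpha\in(0,\frac12]$, let $J=O(\log(\Lambda/\alpha))$ be the least positive integer with $(7J+16)\Lambda2^{-J}\le\alpha$.

(i) Given a slope exchange with $b$ bits and accuracy $\beta=\Lambda4^{-J}$, Algorithm 1 makes $O(m^3b^2J^2)$ queries and outputs $x\in\Omega$ with

$$
F(x)-\min_\Omega F\le\alpha+(2J+2)\,\gamma(F). \tag{5}
$$

Each agent sends $O(m^4b^3\log^3(m\Lambda/\alpha))$ bits.

(ii) There is an absolute constant $c_0$ with the following property. Given only a value exchange with $b_0$ bits and accuracy $\beta_0\le(\alpha/(mb_0\Lambda))^{c_0}$, the agents can achieve (5) deterministically with $\mathrm{poly}(m,b_0,\log(\Lambda/\alpha))$ bits.

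*Proof.* See Appendix B. ∎

For convex $F$ the error is at most $\alpha$. The algorithm does not need to know $\gamma(F)$. In problem (1), formula (2) supplies a short slope exchange, which gives the following result.

**Corollary 1.** Under Assumption 1, let $F$ be $F_P$ or $F_D^\lambda$, and put $\ell=\log(mrL/\alpha)$. Algorithm 1 achieves (5) with $R=O(m^3r^2\ell^4)$ messages per agent, each of $B=O(mr\ell^2)$ bits. In particular, a convex problem (1) is solved to accuracy $\alpha$ with $O(m^4r^3\ell^6)$ bits per agent, for all $n_1,\dots,n_m$.

*Proof.* See Appendix C. ∎

If $F$ is $\mu$-strongly convex, then $\|x-x^*\|^2\le2\alpha/\mu$. Thus the condition number also enters the communication only through its logarithm.

**Remark 2.** Convexity of the sum cannot be dropped, even for $m=2$ and $r=1$. Let agent 2 control $y$ on an interval containing $N=\Theta(\alpha^{-1/2})$ disjoint smooth bumps of height $4\alpha$. Let $f_i(y)$ be minus the sum of the bumps in a set known to agent $i$. If the two sets intersect, every $\alpha$-optimal $y$ lies in a common bump. Minimization therefore solves set disjointness and needs $\Omega(N)$ bits [18], although evaluation needs only $O(\log(1/\alpha))$.

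## V. Privacy Analysis

The next lemma is a version, for several agents with local outputs, of the argument in [13].

**Lemma 1.** Algorithm 2 is $\epsilon$-LDP. Its transcript and outputs are those of $\Pi$ on $D'=(D_1',\dots,D_m')$. For every $D$, with probability at least $1-1/T$,

$$
\max_i\mathrm{dist}(D_i,D_i')\le k:=2R^2\big(B+\log(mRT)\big)/\epsilon. \tag{6}
$$

*Proof.* Given the preceding transcript, the sets $\mathcal S_u$ do not depend on $D_i$. Replacing one record changes each finite distance by at most one. It therefore changes the conditional probability of each message of agent $i$ by a factor of at most $e^{\epsilon/R}$. The probability of a transcript is a product of at most $R$ such terms and of terms independent of $D_i$. This proves privacy.

Each $D_i'$ is consistent with every message of agent $i$. By induction on the messages, $\Pi$ run on $D'$ produces the realized transcript.

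Finally, $\min_u\mathrm{dist}(D_i,\mathcal S_u)=\mathrm{dist}(D_i,\mathcal S)$. Hence one message increases this distance by more than $2R(B+s)/\epsilon$ with probability at most $2^Be^{-B-s}\le e^{-s}$. The distance starts at zero. Taking $s=\log(mRT)$ and a union bound over the $mR$ messages gives (6). ∎

By Corollary 1, the number $k$ of altered records is polylogarithmic in $T$ and independent of $n$. This leads to our main privacy result.

**Theorem 2.** Under Assumption 1, let $T\ge2$, $\epsilon\in(0,1]$, and

$$
\kappa=\frac{m^7r^5\log^{11}(mrT)}{\epsilon T}.
$$

Algorithm 2 is $\epsilon$-LDP without any convexity assumption. Its output $x$ satisfies the following bounds.

(i) If $F_D$ is convex for the given $D$, and $\lambda=0$, then
$$\mathbb E F_D(x)-\min F_D\le C\kappa .$$

(ii) If $F_P$ is convex, $D\sim P^T$, and $\lambda=0$, then
$$\mathbb E F_P(x)-\min F_P\le C(\Gamma\log T+\kappa).$$
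Here the sampling error $\Gamma=\mathbb E\sup_\Omega\|\nabla F_D-\nabla F_P\|$ is independent of $\epsilon$ and is at most $C\sqrt{(n+r)\log T/T}$.

(iii) If $F_D$ is convex for every dataset, $D\sim P^T$, and $\lambda=\min\{1,T^{-1/2}+\kappa^{2/3}\}$, then
$$\mathbb E F_P(x)-\min F_P\le C\big(T^{-1/2}+\kappa^{2/3}\big).$$

*Proof.* Privacy follows from Lemma 1. Every excess cost is at most $2L$, so the failure of (6) contributes at most $2L/T\le C\kappa$. We work on the event (6). Corollary 1 gives $Jk/T\le C\kappa$, and Lemma 4 gives

$$
\sup_\Omega\big(|F_D-F_{D'}|+\|\nabla F_D-\nabla F_{D'}\|\big)\le Ck/T. \tag{7}
$$

Let $x^*$ minimize $F_P$. In part (i), take $P$ to be the empirical distributions of $D$.

*Parts (i) and (ii).* Put $\Gamma'=\sup_\Omega\|\nabla F_{D'}-\nabla F_P\|$. The difference $F_{D'}-F_P$ is $\Gamma'$-Lipschitz and $F_P$ is convex, so $\gamma(F_{D'})\le2\Gamma'$. Applying (5) to $F_{D'}$ gives

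$$
F_P(x)-F_P(x^*)\le F_{D'}(x)-F_{D'}(x^*)+\Gamma'\le T^{-2}+(4J+5)\Gamma'.
$$

By (7), $\Gamma'\le\sup_\Omega\|\nabla F_D-\nabla F_P\|+Ck/T$, and the supremum vanishes in part (i). Taking expectations proves both claims. The bound on $\Gamma$ is in Lemma 4.

*Part (iii).* The claim is trivial unless $\lambda=T^{-1/2}+\kappa^{2/3}<1$. Let $\bar x(D)$ be the exact minimizer of $F_D^\lambda$. For any two datasets $D$ and $\tilde D$, strong convexity and the two optimality conditions give

$$
\|\bar x(D)-\bar x(\tilde D)\|\le\lambda^{-1}\sup_\Omega\|\nabla F_D-\nabla F_{\tilde D}\|. \tag{8}
$$

By (5), $x$ minimizes $F_{D'}^\lambda$ to within $T^{-2}$, so $\|x-\bar x(D')\|^2\le2/(\lambda T^2)$. Together with (7) and (8), this yields

$$
\|x-\bar x(D)\|^2\le C\Big(\frac1{\lambda T^2}+\frac{\kappa^2}{\lambda^2}\Big)\le C\lambda,\qquad F_D(x)\le F_D(x^*)+C\lambda. \tag{9}
$$

Write $\bar x=\bar x(D)$ and $\zeta(D)=(\bar x,y_D(\bar x),z_D(\bar x))$. Let $\Delta=\|U_D(\zeta(D))-U_P(\zeta(D))\|$, with $U$ as in Appendix A. By Lemma 4, the value and gradient of $F_P-F_D$ at $\bar x$ are at most $C\Delta$ in norm. This function has a $C$-Lipschitz gradient, so (9) gives $F_P(x)-F_D(x)\le C(\Delta+\lambda)$. Therefore

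$$
F_P(x)-F_P(x^*)\le C(\Delta+\lambda)+|F_D(x^*)-F_P(x^*)|.
$$

The last term has mean at most $C/\sqrt T$, by Lemma 4 at the deterministic point $(x^*,y_P(x^*),z_P(x^*))$. By (8) and Lemma 4, replacing the $t$th record of every agent moves $\zeta(D)$ by at most $C/(\lambda T)$. Lemma 5 then gives $\mathbb E\Delta\le C(T^{-1/2}+1/(\lambda T))\le C\lambda$. ∎

Part (ii) uses the convexity hypothesis of [1]. It replaces the multiplicative factor $\epsilon^{-2}$ there by an additive term of lower order. Part (iii) uses the counterpart of the usual convex-loss hypothesis and does not involve $n$ at all. Its leading order $T^{-1/2}$ is optimal even for uncoupled linear costs without privacy [19].

**Corollary 2.** Suppose each agent receives one record per time step. At time $2^{s+1}$, $s\ge1$, run Algorithm 2 afresh on the records with indices in $(2^s,2^{s+1}]$, and keep its output until the next run. The infinite transcript is $\epsilon$-LDP. At each time $t\ge4$, parts (ii) and (iii) of Theorem 2 apply with some $T\in(t/4,t/2]$, and each agent has sent at most $Cm^4r^3\log^7(mrt)$ bits in total.

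*Proof.* Each record enters at most one run, and no local state is reused. The privacy inequality thus holds for all finite prefixes, and it extends to the infinite transcript by the monotone class theorem. The other claims follow from the batch sizes and Corollary 1. ∎

The next theorem identifies costs that cannot be removed.

**Theorem 3.** There is an absolute constant $c>0$ such that the following holds for all $m\ge2$, all $T,r,n\ge1$, and all $\epsilon\in(0,1]$. Both problems below satisfy Assumption 1 with $L=1$, and $F_D$ is always linear.

(i) There is a problem with aggregate dimension $r$ on which every $\epsilon$-LDP algorithm has, for some $D$, expected empirical error at least $\frac cm\min\{1,r/(\epsilon T)\}$.

(ii) There is a problem with a scalar aggregate and $n_i=n$ on which every $\epsilon$-LDP algorithm that includes its decisions in the transcript has, for some $D$, expected empirical error at least $c\min\{1,n/(\epsilon T)\}$.

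*Proof.* See Appendix D. ∎

For fixed $m$, $r$, and $L$, the minimax empirical error is therefore $\min\{1,1/(\epsilon T)\}$ up to powers of $\log T$, however large $n$ is. If decisions are published, the error is bounded below by a constant as soon as $n\ge\epsilon T$.

## VI. Conclusions

We showed that the communication needed to minimize a smooth convex function is polynomially bounded by the communication needed to evaluate it. For convex aggregative optimization, this removes the decision dimension from both the communication and the cost of local differential privacy. It also determines the optimal dependence of the empirical error on $\epsilon T$, up to logarithms.

Several questions remain. Our powers of $m$, $r$, and $\log T$ are large and are not matched by lower bounds. We do not know whether the exponent $2/3$ in Theorem 2(iii) is optimal, or whether the same guarantees are possible with polynomial local computation.

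## Appendix

### A. Auxiliary lemmas

**Lemma 2.** The list required in step 2(a) of Algorithm 1 exists.

*Proof.* Draw $M$ candidates independently, with probabilities proportional to $\pi_i$. Fix $\sigma$. Let $t$ be the least score, possibly $-\infty$, for which $\{c\in\mathcal C_i:\phi_i(c;\sigma)\le t\}$ has probability at least $1/(2m)$. If the list meets this set, then $V_i(\sigma)\subset\{c:\phi_i(c;\sigma)<t\}$, which has probability less than $1/(2m)$. The list misses the set with probability at most $e^{-M/(2m)}=e^{-b}$. A union bound over $\sigma$ gives a failure probability of at most $2^be^{-b}<1$. ∎

**Lemma 3.** In the setting of Theorem 1(i), put $\delta=\Lambda2^{-J}$ and $\gamma=\gamma(F)$. The point $\hat x=x(w^J)$ of the restricted solver satisfies

$$
\frac1m\sum_i\min_j\nabla_iF(\hat x)^\top(a_{ij}-\hat x_i)\ge-G,\qquad G=(7J+8)\delta+(2J+1)\gamma .
$$

*Proof.* Let $\Phi(w)=F(x(w))$ and $\eta=7\delta+\gamma$. We first show that, for $2^{-J}\le\rho\le1$,

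$$
\Phi(\mathrm{Min}(u,\rho))\le\min_{H_\rho(u)}\Phi+\rho\eta. \tag{10}
$$

Write $H=H_\rho(u)$. For $w,w'\in H$, we have $\|x(w')-x(w)\|\le\rho$ and $\sum_j|w'_{ij}-w_{ij}|\le2\rho$ for each $i$. Each rounded slope has error at most $2\beta$. Hence (3) gives

$$
\Phi(w')\ge\Phi(w)+\Theta_w(w')-\Theta_w(w)-4\rho\beta-\rho\gamma. \tag{11}
$$

Let $w^\circ$ minimize $\Phi$ on $H$, and let $H'=w^\circ+2^{-J}(H-w^\circ)$. Then $\Phi\le\Phi(w^\circ)+\rho\delta$ on $H'$, and $H'$ has a fraction $2^{-dJ}$ of the $d$-dimensional volume of $H$.

Grünbaum's theorem [20] states that a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Since $(1-1/e)^{2dJ}<2^{-dJ}$, some $w'\in H'$ is removed at some query $w$. Then $\Theta_w(w')\ge\Theta_w(w)$, and (11) gives $\Phi(w)\le\Phi(w^\circ)+\rho(\delta+4\beta+\gamma)$. Selecting by the reported value loses at most $2\beta$ more. Since $\beta=2^{-J}\delta\le\rho\delta$, we obtain (10).

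Next define $S_\rho(u)=\rho^{-1}(\Phi(u)-\min_{H_\rho(u)}\Phi)$. By (10), $S_1(w^0)\le\eta$. For $j\ge1$, put $\rho=2^{-j}$, $u=w^{j-1}$, and $u'=w^j$. We claim that

$$
\begin{aligned}
\Phi(u)-\Phi(u')&\ge\rho S_\rho(u)-\rho\eta,\\
\Phi(u)-\Phi(u')+\rho S_\rho(u')&\le2\rho S_{2\rho}(u),\\
S_\rho(u)&\ge S_{2\rho}(u)-\gamma .
\end{aligned}
$$

The first line is (10). For the second, every point of $H_\rho(u')$ has the form $(1-2\rho)u+\rho^2u+\rho(1-\rho)s+\rho s'$ with $s,s'\in W$, so $H_\rho(u')\subset H_{2\rho}(u)$. For the third, let $u''$ minimize $\Phi$ on $H_{2\rho}(u)$. The midpoint $\bar u=(u+u'')/2$ lies in $H_\rho(u)$, and two applications of (3) at $x(\bar u)$ give $\Phi(u)+\Phi(u'')\ge2\Phi(\bar u)-2\rho\gamma$.

Combining the three lines gives $S_\rho(u')\le S_{2\rho}(u)+\eta+\gamma$. Consequently, for $\rho=2^{-J}$,

$$
S_\rho(w^J)\le7(J+1)\delta+(2J+1)\gamma .
$$

Finally, for every $s\in W$, smoothness gives

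$$
-\rho S_\rho(w^J)\le\Phi\big(w^J+\rho(s-w^J)\big)-\Phi(w^J)\le\rho\langle\nabla F(\hat x),x(s)-\hat x\rangle+\Lambda\rho^2/2 .
$$

Divide by $\rho$, use $\Lambda\rho=\delta$, and minimize over $s$. ∎

For the remaining lemmas, let $\zeta=(x,y,z)\in\Omega\times\mathbb B^2$, with distance $\|x-x'\|+|y-y'|+|z-z'|$. Define

$$
U_i(\zeta;\omega)=\big(h_i,\ l_i,\ \nabla_yh_i,\ \nabla_xh_i+\nabla l_i\,z\big),
$$

where the functions are evaluated at $(x_i,y;\omega)$. Let $U$ be the stack of the $U_i$, with one record per agent, and let $U_P$ and $U_D$ be its population and empirical means. By Assumption 1, $U$ is bounded by $C$ and $C$-Lipschitz in $\zeta$.

**Lemma 4.** Let $P,P'$ be tuples of distributions, $x\in\Omega$, and $\zeta=(x,y_P(x),z_P(x))$. At $x$,

$$
|y_P-y_{P'}|+|z_P-z_{P'}|+|F_P-F_{P'}|+\|\nabla F_P-\nabla F_{P'}\|\le C\|U_P(\zeta)-U_{P'}(\zeta)\|.
$$

For two datasets that differ in at most $k$ records per agent, the right side is at most $Ck/T$. Moreover, $\Gamma\le C\sqrt{(n+r)\log T/T}$.

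*Proof.* Let $\Delta$ be the norm on the right. Averaging the second components over the agents gives $|y_P-y_{P'}|\le\Delta$. Averaging the third components then gives $|z_P-z_{P'}|\le(1+L)\Delta$. Hence $\|U_P(\zeta)-U_{P'}(x,y_{P'},z_{P'})\|\le C\Delta$. The objective is the average of the first components, and by (2) its gradient is the stack of the last components. This proves the inequality. The claim about datasets follows because $U$ is bounded.

To bound $\Gamma$, cover $\Omega_i\times\mathbb B^2$ by $(CT)^{n+2r}$ balls of radius $1/T$. At each center, the norm of the empirical deviation of $U_i$ has mean at most $C/\sqrt T$. By McDiarmid's inequality, it exceeds its mean by $s$ with probability at most $e^{-Ts^2/C}$. A union bound and Lipschitz continuity show that the expected squared supremum is at most $C(n+r)\log T/T$. Average over $i$ and apply the first claim. ∎

The next lemma is a vector form of a second-moment stability bound of Feldman and Vondrák [21]. The use of regularization to obtain stability follows [22].

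**Lemma 5.** Let $D\sim P^T$, and let $\omega^t$ collect the $t$th records of all agents. If replacing any one $\omega^t$ moves $\zeta(D)$ by at most $\tau$, then

$$
\mathbb E\|U_D(\zeta(D))-U_P(\zeta(D))\|^2\le C(T^{-1}+\tau^2).
$$

*Proof.* Obtain $D^{(t)}$ by replacing $\omega^t$ with an independent copy, and set

$$
Y_t=\mathbb E\big[U(\zeta(D^{(t)});\omega^t)-U_P(\zeta(D^{(t)}))\ \big|\ D\big].
$$

The vector in the statement is within $C\tau$ of $\frac1T\sum_tY_t$. Let $\mathbb E_t$ denote integration over $\omega^t$. Then $\|Y_t\|\le C$, $\mathbb E_tY_t=0$, and $\|Y_t-\mathbb E_sY_t\|\le C\tau$ for $s\ne t$. Since $\mathbb E_tY_t=\mathbb E_sY_s=0$, expanding the inner product gives

$$
\mathbb E\langle Y_t,Y_s\rangle=\mathbb E\langle Y_t-\mathbb E_sY_t,\ Y_s-\mathbb E_tY_s\rangle\le C\tau^2\qquad(s\neq t).
$$

Summing over all pairs $(s,t)$ proves the claim. ∎

### B. Proof of Theorem 1

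*(i) Minimization from slopes.* Consider the slope exchange at a minimizer of $F$, with arbitrary lists. Let $c_i^*\in\mathcal C_i$ be the candidate picked for the resulting view of agent $i$. By the rectangle property, the picked inputs produce the same value, so

$$
F(c^*)\le\min F+2\beta. \tag{12}
$$

We claim that in some iteration no agent doubles the weight of $c_i^*$. The product of the agents' total weights is initially at most $2^{mb}$. By step 2(a), each iteration multiplies it by at most $(1+\frac1{2m})^m\le e^{1/2}$. If every iteration doubled at least one $\pi_i(c_i^*)$, then after $4mb$ iterations we would have

$$
16^{mb}\le\prod_i\pi_i(c_i^*)\le\prod_i\sum_{c\in\mathcal C_i}\pi_i(c)\le(2e^2)^{mb}.
$$

This is impossible because $2e^2<16$.

Fix such an iteration, with point $\hat x$, views $\sigma_i$, and unrounded slopes $\theta_{ij}$. We have $c_i^*\notin V_i(\sigma_i)$ and $(\hat x_i,A_i)\in Q_i(\sigma_i)$. Therefore

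$$
\phi_i(c_i^*;\sigma_i)\ge\min_j\phi_i(a_{ij};\sigma_i)\ge\min_j\theta_{ij}>-\infty .
$$

By Lemma 3,

$$
\frac1m\sum_i\phi_i(c_i^*;\sigma_i)\ge-G-\beta. \tag{13}
$$

Now choose, separately for each $i$, any input $(q_i,A_i')\in Q_i(\sigma_i)$ and any entry of $A_i'$ equal to $c_i^*$. Such choices exist because the scores exceed $-\infty$. Let $\theta_i'$ be the slope computed for that entry. By the rectangle property, these inputs jointly produce the views $\sigma_1,\dots,\sigma_m$. Hence $F(q)\ge F(\hat x)-2\beta$, and $\theta_i'$ is within $\beta$ of $\nabla_iF(q)^\top(c_i^*-q_i)$. Applying (3) at $q$ gives

$$
F(c^*)\ge F(\hat x)-3\beta-\gamma+\frac1m\sum_i\theta_i'.
$$

The choices are unconstrained across agents, so we may take the supremum in each term and replace $\theta_i'$ by $\phi_i(c_i^*;\sigma_i)$. With (12) and (13), this yields $F(\hat x)\le\min F+G+\gamma+6\beta$.

Step 3 loses at most $2\beta$ more. Since $\beta\le\delta$, the total error is at most $(7J+16)\delta+(2J+2)\gamma$, which proves (5).

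There are $4mb\cdot(J+1)\cdot2dJ=O(m^3b^2J^2)$ queries. In each, an agent sends at most $b$ bits in the exchange, followed by $M$ rounded slopes. The slopes have magnitude $O(\sqrt m\Lambda)$, so each takes $O(\log(m\Lambda/\alpha))$ bits. This gives the communication bound.

*(ii) Slopes from values.* We build a slope exchange with $b=4mb_0^2$ bits and accuracy $\beta$. Part (i) then applies. Put

$$
M=2mb,\qquad \rho=\frac{\beta}{72\Lambda M^3},\qquad \nu=\frac{2m\beta_0}\rho+\Lambda\rho M^2 .
$$

For a sufficiently large absolute constant $c_0$, we have $\beta_0\le\rho\beta/(144mM)$, and hence $36M\nu\le\beta$.

The agents first evaluate $F(x)$. They then take turns. During the turn of agent $i$, all others keep their inputs fixed. Let $p\in\mathbb R^M$ be the unknown vector with entries $p_j=\nabla_iF(x)^\top(a_{ij}-x_i)$. For $s\in[0,1]^M$, the point

$$
x_i[s]=x_i+\rho\sum_js_j(a_{ij}-x_i)
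$$

lies in $\Omega_i$, since $\rho M\le1$. Evaluate $F$ with this input, subtract the value reported at $x$, and multiply by $m/\rho$. By smoothness, the result estimates $s^\top p$ to within $\nu$.

For each view $\sigma$ of the value exchange, let $E_\sigma=\{s\in[0,1]^M:x_i[s]\in Q_i(\sigma)\}$. There are $2^{b_0}$ such sets, so those of outer volume less than $2^{-b_0}$ do not cover the cube. Agent $i$ evaluates at a point $s$ outside all of them. Let $\sigma$ be the resulting view, $E=E_\sigma$, and $t_0$ the resulting estimate. Since $s\in E$, the outer volume of $E$ is at least $2^{-b_0}$. By the rectangle property, this single evaluation shows that

$$
|s'^\top p-t_0|\le\nu\quad\text{for every }s'\in E. \tag{14}
$$

Agent $i$ next chooses a maximal orthonormal family $e_1,\dots,e_N$ such that $E$ has width at most $1/4$ along each $e_j$. Ball's theorem [23] states that every section of the unit cube of codimension $N$ has volume at most $2^{N/2}$. Integrating over the $N$ slabs containing $E$ gives $2^{-b_0}\le2^{N/2}4^{-N}$, so $N\le b_0$.

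Two evaluations, at the positive and negative parts of $e_j$, give a number $t_j$ with

$$
|e_j^\top p-t_j|\le2\nu,\qquad j=1,\dots,N. \tag{15}
$$

As its slopes, agent $i$ takes any vector $p'$ that satisfies (14) and (15) in place of $p$.

To bound the error, write $p-p'=\xi+\xi_\perp$, where $\xi$ is the projection onto the span of the $e_j$. By (15), $|\xi|\le4\nu\sqrt M$. By (14), for $s',s''\in E$,

$$
|(s'-s'')^\top\xi_\perp|\le4\nu+\sqrt M\,|\xi|\le8M\nu .
$$

By maximality, $E$ has width greater than $1/4$ along every unit vector orthogonal to the $e_j$. Thus $|\xi_\perp|\le32M\nu$, and $|p-p'|\le36M\nu\le\beta$.

The construction uses at most $1+m(1+2b_0)\le4mb_0$ evaluations, and each agent acts only on its own input and view. Padding to a fixed schedule gives the required slope exchange. ∎

### C. Proof of Corollary 1

Absorb the regularizer, if present, into the $f_i$. Theorem 1 then applies with a public bound $\Lambda=C$ valid for all data. Consider the following exchange, in which all transmitted coordinates are rounded to a grid of spacing $\Delta_0$, and agents project received vectors onto $\mathbb B$.

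Agent $i$ sends $g_i(x_i)$, and the coordinator returns the average $\tilde y$. Agent $i$ then sends $f_i(x_i,\tilde y)$ and $\nabla_yf_i(x_i,\tilde y)$, and the coordinator returns their averages $v$ and $\tilde z$. Finally, agent $i$ computes

$$
\theta_{ij}=\big(\nabla_xf_i(x_i,\tilde y)+\nabla g_i(x_i)\tilde z\big)^\top(a_{ij}-x_i).
$$

By Assumption 1 and (2), the errors in $\tilde y$, $\tilde z$, $v$, and $\theta_{ij}$ are at most $C\sqrt r\,\Delta_0$. Choosing $\Delta_0=\beta/(C\sqrt r)$ gives accuracy $\beta$. A view contains $4r+2$ numbers, so $b=O(r\ell)$. Each query needs three messages per agent, the longest having $O(M\ell)=O(mr\ell^2)$ bits. Since $J=O(\ell)$, the result follows from Theorem 1(i). ∎

### D. Proof of Theorem 3

We use the standard group-privacy argument for linear losses; see [24]. In dimension $d$, let $\mathcal U=\{\pm d^{-1/2}\}^d$, and let records lie in $\mathcal U\cup\{0\}$. Put

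$$
k=\min\big\{T,\max\{1,\lfloor d/(16\epsilon)\rfloor\}\big\}\ge\min\{T,d/(32\epsilon)\}.
$$

Draw $u$ uniformly from $\mathcal U$, and let $D_u$ consist of $k$ copies of $u$ and $T-k$ zeros. Let $\psi$ be any $\epsilon$-differentially private output with $|\psi|\le1$.

On the all-zero dataset, $\psi$ is independent of $u$. Symmetry and Hoeffding's inequality then give

$$
\mathbb P[u^\top\psi\ge\tfrac12]\le\min\{\tfrac12,e^{-d/8}\}\le2^{-1/2}e^{-d/16}.
$$

If $k\epsilon\le d/16$, group privacy bounds the probability of this event on $D_u$ by $2^{-1/2}$. Otherwise $k=1$, and the complementary event has probability at least $1/(2e)$ on $D_u$. In both cases, on $D_u$,

$$
\mathbb E[1-u^\top\psi]\ge1/12. \tag{16}
$$

(i) Take $d=r$, and let each $\Omega_i$ be the ball of radius $1/2$ about the origin. Set $h_1=-\omega^\top y$ and $l_1=0$. For $i\ge2$, set $h_i=0$ and $l_i=x_i$. Give agent 1 the dataset $D_u$. The vector $\psi=\frac2{m-1}\sum_{i\ge2}x_i$ depends on this dataset only through the transcript, so it is $\epsilon$-differentially private. The empirical error equals $\frac{k(m-1)}{2m^2T}(1-u^\top\psi)$. Applying (16) proves the claim for some $u$.

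(ii) Take $d=n$, with the same balls, $h_i=-\omega^\top x_i$, and $l_i=0$. Give the agents datasets $D_{u_i}$ with independent $u_i$. Each $\psi_i=2x_i$ is part of the transcript and is therefore $\epsilon$-differentially private in $D_i$. The empirical error equals $\frac k{2mT}\sum_i(1-u_i^\top\psi_i)$. Applying (16) to each term, conditionally on the other datasets, completes the proof. ∎

## References

[1] Z. Chen and Y. Wang, "Local differential privacy for distributed stochastic aggregative optimization with guaranteed optimality," arXiv:2506.15106, 2025.

[2] X. Li, L. Xie, and Y. Hong, "Distributed aggregative optimization over multi-agent networks," *IEEE Trans. Autom. Control*, vol. 67, no. 6, 2022.

[3] X. Li, X. Yi, and L. Xie, "Distributed online convex optimization with an aggregative variable," *IEEE Trans. Control Netw. Syst.*, vol. 9, no. 1, 2022.

[4] T. Wang and P. Yi, "Distributed projection-free algorithm for constrained aggregative optimization," *Int. J. Robust Nonlinear Control*, vol. 33, no. 10, 2023.

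[5] L. Chen, G. Wen, H. Liu, W. Yu, and J. Cao, "Compressed gradient tracking algorithm for distributed aggregative optimization," *IEEE Trans. Autom. Control*, vol. 69, no. 10, 2024.

[6] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, vol. 3, 1987.

[7] S. S. Vempala, R. Wang, and D. P. Woodruff, "The communication complexity of optimization," in *Proc. SODA*, 2020.

[8] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," in *Proc. STOC*, 2024.

[9] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, vol. 42, no. 2, 1995.

[10] H. Daumé III, J. M. Phillips, A. Saha, and S. Venkatasubramanian, "Efficient protocols for distributed classification and optimization," in *Proc. ALT*, 2012.

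[11] D. M. Kane, R. Livni, S. Moran, and A. Yehudayoff, "On communication complexity of classification problems," in *Proc. COLT*, 2019.

[12] A. V. Aho, J. D. Ullman, and M. Yannakakis, "On notions of information transfer in VLSI circuits," in *Proc. STOC*, 1983.

[13] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan, "The limits of two-party differential privacy," in *Proc. FOCS*, 2010; revised as ECCC TR11-106.

[14] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *Proc. FOCS*, 2007.

[15] J. Hsu, Z. Huang, A. Roth, and Z. S. Wu, "Jointly private convex programming," in *Proc. SODA*, 2016.

[16] A. Bietti, C.-Y. Wei, M. Dudík, J. Langford, and Z. S. Wu, "Personalization improves privacy-accuracy tradeoffs in federated learning," in *Proc. ICML*, 2022.

[17] C. Gao, A. Lowy, X. Zhou, and S. J. Wright, "Private heterogeneous federated learning without a trusted server revisited: Error-optimal and communication-efficient algorithms for convex losses," in *Proc. ICML*, 2024.

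[18] E. Kushilevitz and N. Nisan, *Communication Complexity*. Cambridge Univ. Press, 1997.

[19] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[20] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific J. Math.*, vol. 10, 1960.

[21] V. Feldman and J. Vondrák, "Generalization bounds for uniformly stable algorithms," in *Proc. NeurIPS*, 2018.

[22] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan, "Learnability, stability and uniform convergence," *J. Mach. Learn. Res.*, vol. 11, 2010.

[23] K. Ball, "Volumes of sections of cubes and related problems," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math., vol. 1376. Springer, 1989.

[24] R. Bassily, A. Smith, and A. Thakurta, "Private empirical risk minimization: Efficient algorithms and tight error bounds," in *Proc. FOCS*, 2014.
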